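\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Ha}{\mathcal{H}^{d-1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\minimize}{minimize}

\title{Grid Anisotropy in Integer Optimal Control with Fractional Perimeter Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

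\begin{document}
\maketitle

\begin{abstract}
The fractional perimeter of order $0<\alpha<1$ has been proposed as a regularizer for integer optimal control problems. Unlike the classical perimeter, it can be approximated with piecewise constant controls on square grids. We ask how much of the anisotropy of a grid of mesh size $h$ survives.

We prove that, to leading order, the discrete optimal value exceeds the continuous one by $h^{1-\alpha}$ times an explicit anisotropic \emph{classical} perimeter of the optimal level sets. This term is positive unless the zero control is optimal, and it selects the limits of discrete minimizers. The principal part of the objective only needs to be Lipschitz continuous in $L^1$. If $\alpha\to1$ together with $h\to0$, the limit problem is isotropic if and only if $h^{1-\alpha}\to0$.

These errors occur when the regularizer is integrated exactly. We also construct a modified kernel that reduces the error to $O(h^{2/(2+\alpha)})$ on the same grid and gives the isotropic limit for every coupling of $\alpha$ and $h$.
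\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be bounded, open, and convex, let $\eta>0$, and let $W=\{0,w_1,\ldots,w_M\}\subset\Z$ with distinct $w_i\neq0$. We write $\calF$ for the set of measurable functions $w:\R^d\to W$ that vanish outside of $\Omega$, and $E_i\coloneqq w^{-1}(\{w_i\})$ for their level sets. We study discretizations of the problem
\begin{equation}\label{eq:p}
\minimize_{w\in\calF}\enskip J_\alpha(w)\coloneqq F(w)+\sum_{i=1}^M c_iP_\alpha(E_i),
\qquad c_i\coloneqq\eta(1-\alpha)|w_i|,
\tag{P$_\alpha$}
\end{equation}
of Antil and Manns \cite{AM}. The term $F$ comes from the application, $\alpha\in(0,1)$, and
\[
P_\alpha(E)\coloneqq\int_{\R^d}\int_{\R^d}|\chi_E(x)-\chi_E(y)|\,K(x-y)\dd x\dd y,
\qquad K(z)\coloneqq|z|^{-d-\alpha},
\]
is the fractional perimeter \cite{CRS}. A \emph{grid set} is a finite union of cells $h(k+[0,1)^d)$, $k\in\Z^d$. Let $\calF_h$ consist of those $w\in\calF$ for which $E_1,\ldots,E_M$ are grid sets, and put
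\[
m\coloneqq\min_{\calF}J_\alpha,\qquad m_h\coloneqq\min_{\calF_h}J_\alpha .
\]

If the classical perimeter is used as the regularizer \cite{MS}, the restriction to $\calF_h$ is inconsistent, because a staircase is longer than the line that it approximates. Known remedies use large interaction neighborhoods \cite{BK} or two coupled meshes \cite{SM}. Error estimates such as those in \cite{CC} concern convex problems with real-valued unknowns. The motivation for \eqref{eq:p} in \cite{AM} is that $P_\alpha$ is a volume integral, whose approximation can be improved by better quadrature. The experiment reported there shows less anisotropic shapes for $\alpha<1$. This leads to our question: if the quadrature is exact, how much anisotropy is left, and what form does it take?

On $\calF_h$, the regularizer is a sum of long-range Ising energies. Cozzi, Dipierro, and Valdinoci \cite{CDV} prove that such energies $\Gamma$-converge to nonlocal perimeters; see \cite{DSV} for recent work on their ground states. We are not aware of a result that identifies the next order. For lattice interactions $a_k$ with finite first moment, the limit is a local perimeter with density proportional to $\sum_k a_k|k\cdot\nu|$ \cite{BC}, but this series diverges for the kernel $K$. Finite element methods for nonlocal minimal graphs \cite{BLN} do not confine the interface to cell faces and thus do not meet the effect studied here.

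\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, is a first-order development by $\Gamma$-convergence in the sense of \cite{AB}. It gives
\begin{equation}\label{eq:intro}
m_h=m+h^{1-\alpha}\min_{w\text{ solves \eqref{eq:p}}}\ \sum_{i=1}^M c_i\int_{\partial^*E_i}\varphi_\alpha(\nu_{E_i})\dd\Ha+o(h^{1-\alpha}),
\end{equation}
where $\partial^*E$ is the reduced boundary, $\nu_E$ is its normal, and
\begin{equation}\label{eq:phi}
\varphi_\alpha(\nu)\coloneqq\int_{\R^d}\frac{I\ell_\nu(z)-\ell_\nu(z)}{|z|^{d+\alpha}}\dd z,
\qquad \ell_\nu(z)\coloneqq|\nu\cdot z| .
\end{equation}
Here, $I$ is multilinear interpolation on $\Z^d$. The density $\varphi_\alpha$ vanishes exactly on the coordinate axes and has a kink at every rational direction. The coefficient of $h^{1-\alpha}$ is positive unless $w=0$ is optimal. We do not assume convexity of $F$, uniqueness, or a second-order condition. As a consequence, discrete optimal controls are in general not quasi-optimal approximations (Corollary~\ref{cor:controls}).

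The difficult part is the lower bound. The surface integral in \eqref{eq:intro} vanishes on every grid set, so the bound cannot come from its lower semicontinuity. We obtain it by mollifying a discrete control at a scale slightly below $h^{1-\alpha}$ and measuring the energy that is released at the scale $h$.

Theorem~\ref{thm:joint} shows that for $\alpha\nearrow1$ and $h^{1-\alpha}\to\vartheta$, the limiting regularizer mixes the Euclidean and the $\ell^1$-perimeter with weights $1-\vartheta$ and $\vartheta$. An analogous convex combination was found for quadratic Gagliardo seminorms with oscillating coefficients in \cite{BMS}, see also \cite{BMPS}. For linear nonlocal models, piecewise constant elements are known to be able to miss the local limit \cite{TD}.

Finally, Theorem~\ref{thm:corrected} provides a nonnegative kernel with error $O(h^{2/(2+\alpha)})$. This exponent is larger than both $1-\alpha$ and $2/3$.

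\subsection{Structure of the remainder}
Section~\ref{sec:notation} collects facts on grid sets, almost minimizers, and $\varphi_\alpha$. Section~\ref{sec:standing} reduces \eqref{eq:p} to problems for single level sets. Section~\ref{sec:gamma} treats the exactly integrated regularizer, and Section~\ref{sec:corrected} treats the corrected one.

\section{Notation and auxiliary results}\label{sec:notation}
We write $|E|$ for the Lebesgue measure, $P(E)=\TV(\chi_E)$ for the perimeter in $\R^d$, $\|\cdot\|$ for the norm of $L^1(\R^d)$, and $\omega_{d-1}$ for the volume of the unit ball in $\R^{d-1}$. Sets are measurable and are identified with their indicator functions. Constants $C$ may change from line to line and never depend on the small parameters $h$, $\eps$, $\sigma$.

For $u\in L^1(\R^d)$, the function $D_u(z)\coloneqq\|u(\cdot+z)-u\|$ is even and subadditive, and $P_\alpha(u)\coloneqq\int D_uK$ extends $P_\alpha$ to functions. For every probability density $\rho$,
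\begin{equation}\label{eq:D}
|D_u-D_v|\le2\|u-v\|,\qquad D_{\rho*u}\le D_u,\qquad\|\rho*u-u\|\le\int\rho D_u .
\end{equation}
Let $N_u(z)\in[0,\infty]$ be the total variation of the distributional derivative of $u$ in direction $z$. Thus $N_E(z)=\int_{\partial^*E}|\nu_E\cdot z|\dd\Ha$ if $P(E)<\infty$, and
\begin{equation}\label{eq:N}
D_u(z)\le N_u(z)\le|z|\TV(u),\qquad\int_{\Sp}N_u(e)\dd e=2\omega_{d-1}\TV(u).
\end{equation}
Difference quotients converge in the sense of distributions. Therefore
\begin{equation}\label{eq:lsc}
\liminf_{n\to\infty}\frac{D_{u_n}(r_nz)}{r_n}\ge N_u(z)\quad\text{if }u_n\to u\text{ in }L^1\text{ and }0<r_n\to0,
\end{equation}
and in particular $D_u(rz)/r\to N_u(z)$ for $r\searrow0$. If $0\le u\le1$, then
\begin{equation}\label{eq:coarea}
D_u=\int_0^1D_{\{u>s\}}\dd s,\qquad\|u-\chi_E\|=\int_0^1|\{u>s\}\sd E|\dd s.
\end{equation}
Bounded sets $G$, $G'$ satisfy
\begin{align}
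P_\alpha(G\setminus G')+P_\alpha(G'\setminus G)&\le P_\alpha(G)+P_\alpha(G'),\label{eq:posi}\\
P_\alpha(G\cap\Omega)&\le P_\alpha(G),\label{eq:convex}
\end{align}
see \cite[Lemma 2.1]{AM} and, since $\Omega$ is convex, \cite[Lemma B.1]{FFMMM}. Moreover, $P_\alpha$ is lower semicontinuous in $L^1$, and the families $\{G\subset\Omega: P_\alpha(G)\le C\}$ are compact.

\subsection{Grid sets and interpolation}
Let $\theta(z)\coloneqq\prod_{j=1}^d(1-|z_j|)_+$ and $If(z)\coloneqq\sum_{k\in\Z^d}f(k)\theta(z-k)$. The weights $\theta(z-k)$ form a probability distribution on $\Z^d$ with mean $z$. If $\tau_j$ is the fractional part of $z_j$, then $\sum_k\theta(z-k)|z_j-k_j|=2\tau_j(1-\tau_j)$. This gives
\begin{equation}\label{eq:interp}
|If(z)-f(z)|\le2d\operatorname{Lip}(f)\min\{|z|,1\}.
\end{equation}
The right hand side is integrable against $K$. A translation by $hz$ moves the fraction $\theta(z-k)$ of each cell into the cell with offset $k$. Hence every grid set $E$ satisfies
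\begin{equation}\label{eq:grid}
D_E(hz)=\sum_{k\in\Z^d}D_E(hk)\,\theta(z-k).
\end{equation}

Our recovery sequences are obtained by sampling. Fix a ball $B_\varrho(x_0)\subset\Omega$ and let $\mu_h\coloneqq1-\sqrt d\,h/\varrho$ for small $h$. For $E\subset\Omega$ and $y\in Y\coloneqq[0,1)^d$, let
\[
E^h\coloneqq x_0+\mu_h(E-x_0),\qquad E^{h,y}\coloneqq\bigcup\{h(k+Y): k\in\Z^d,\ h(k+y)\in E^h\}.
\]
By convexity, $E^h+B_{\sqrt dh}\subset\Omega$, so that $E^{h,y}\subset\Omega$. Disjoint sets remain disjoint. Thus $w^{h,y}\coloneqq\sum_iw_i\chi_{E_i^{h,y}}$ belongs to $\calF_h$ for $w\in\calF$.

\begin{lemma}\label{lem:sampling}
Let $E\subset\Omega$ satisfy $P(E)<\infty$, and let $f_h(z)\coloneqq D_{E^h}(hz)/h$.
\begin{enumerate}
\item We have $P_\alpha(E^h)\le P_\alpha(E)$ and $\operatorname{Lip}(f_h)\le P(E)$. Moreover, $D_{E^h}(rz)/r\to N_E(z)$ for $r,h\searrow0$.
\item We have $|E^h\sd E|+\int_Y|E^{h,y}\sd E^h|\dd y\le ChP(E)$ with $C=C(\Omega)$.
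\item We have $\int_YD_{E^{h,y}}(hz)\dd y=h\,If_h(z)$ for all $z\in\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from $D_{E^h}(z)=\mu_h^dD_E(z/\mu_h)$, subadditivity, \eqref{eq:N}, and \eqref{eq:lsc}. Integration along rays from $x_0$, first for smooth approximations of $\chi_E$, gives $|E^h\sd E|\le(1-\mu_h)\operatorname{diam}(\Omega)P(E)$. By Fubini's theorem,
\[
\int_Y|E^{h,y}\sd E^h|\dd y\le h^{-d}\int_{[-h,h]^d}D_{E^h}(z)\dd z\le ChP(E).
\]
Fubini's theorem also gives $\int_YD_{E^{h,y}}(hk)\dd y=D_{E^h}(hk)$ for $k\in\Z^d$. Together with \eqref{eq:grid}, this is the third claim.
\end{proof}

\subsection{Almost minimizers}
For a ball $B$, let $P_\alpha(G;B)$ be the part of the double integral $P_\alpha(G)$ in which at least one variable lies in $B$. We call $G\subset\R^d$ a \emph{$\Lambda$-minimizer} if
\[
P_\alpha(G;B)\le P_\alpha(G';B)+\Lambda|G\sd G'|
\]
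for all balls $B$ and all $G'$ with $G\sd G'\subset B$. In this case, $(G-x)/r$ is a $\Lambda r^\alpha$-minimizer. By $\partial G$ we mean the set of all $x$ with $0<|G\cap B_r(x)|<|B_r|$ for every $r>0$. The singular set $\Sigma(G)$ is the closed set of those points of $\partial G$ near which $\partial G$ is not a $C^1$-hypersurface.

We use the following known results. They go back to \cite{CRS} for $\Lambda=0$, and we cite \cite{DVV} for the general case.
\begin{enumerate}
\item[(R1)] If $G_n$ are $\Lambda_n$-minimizers and $\Lambda_n\to\Lambda$, a subsequence converges in $L^1_{\mathrm{loc}}$. Every such limit $G$ is a $\Lambda$-minimizer, and the boundaries converge locally in the Hausdorff sense \cite[Proposition 2.1, Corollary 2.3]{DVV}.
\item[(R2)] For every $\Lambda$ there are $\eps_0,\gamma,C>0$ with the following property. If $G$ is a $\Lambda$-minimizer, $0\in\partial G$, and $\partial G\cap B_1\subset\{|x\cdot e|\le\eps_0\}$ for some $e\in\Sp$, then $\partial G\cap B_{1/2}$ is a graph over $e^\perp$ with $C^{1,\gamma}$-norm at most $C$ \cite[Theorems 1.4 and 2.18]{DVV}, see also \cite[Section 3]{FFMMM}.
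\item[(R3)] Every $\Lambda$-minimizer satisfies $\Ha(\Sigma(G))=0$ \cite[Theorem 1.6]{DVV}.
\item[(R4)] If a $0$-minimizer $G$ has an exterior tangent ball at $0\in\partial G$, then $\liminf_{r\searrow0}\int_{|z|>r}(2\chi_G-1)K\ge0$ \cite[Corollary 2.7]{DVV}. In particular, if $0\in\partial G$ and $G\subset\{x\cdot e\le0\}$, then $G$ is this half-space.
\end{enumerate}

We need to control the classical perimeter of $\Lambda$-minimizers. For $\Lambda=0$, a local perimeter bound is due to \cite{CSV}. The proof below uses a covering iteration that is familiar from the study of nodal and singular sets \cite{HHL}.

\begin{proposition}\label{prp:per}
Let $\Lambda\ge0$. Then $P$ is bounded on the class of $\Lambda$-minimizers contained in $\Omega$. If $G_n$ belong to this class and $G_n\to G$ in $L^1$, then $P(G_n)\to P(G)$.
\end{proposition}
\begin{proof}
Let $G_n\to G$ as in (R1). By (R1), (R2) at a small scale, and the Arzel\`a--Ascoli theorem, every point outside of $\Sigma(G)$ has a neighborhood in which the sets $\partial G_n$ are eventually empty or are graphs that converge in $C^1$. Consequently,
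\begin{equation}\label{eq:regular}
\limsup_{n\to\infty}\Ha(\partial G_n\cap Z)\le\Ha(\partial G\cap Z)<\infty
\end{equation}
for all compact $Z\subset\R^d\setminus\Sigma(G)$.

We claim that there are $\Lambda_*,C_*>0$ such that every $\Lambda_*$-minimizer $G$ admits finitely many open balls $B^j$ with radii $r_j$ and
\[
\sum_jr_j^{d-1}\le\frac12,\qquad\Ha\Big(\partial G\cap\overline{B_1}\setminus\bigcup_jB^j\Big)\le C_*.
\]
Otherwise there are $\frac1n$-minimizers $G_n$ for which this fails with $C_*=n$. A subsequence converges to some $G$. By (R3), we can cover $\Sigma(G)\cap\overline{B_1}$ by finitely many open balls with $\sum_jr_j^{d-1}\le\frac12$. Then \eqref{eq:regular} gives a contradiction.

Since $r_j\le1$, the claim applies again in each $B^j$ after rescaling, and we iterate. The balls of generation $n$ satisfy $\sum r^{d-1}\le2^{-n}$. The points covered by every generation therefore form an $\Ha$-null set. The points of $\partial G$ covered by generation $n$ but not by generation $n+1$ have measure at most $2^{-n}C_*$. Hence $\Ha(\partial G\cap B_1)\le2C_*$. By scaling, every $\Lambda$-minimizer satisfies
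\begin{equation}\label{eq:density}
\Ha(\partial G\cap B_r(x))\le2C_*r^{d-1}\quad\text{whenever }\Lambda r^\alpha\le\Lambda_*.
\end{equation}
We cover $\overline\Omega$ by such balls and obtain a uniform bound on $\Ha(\partial G)$ for $G\subset\Omega$. Thus $G$ has finite perimeter, and $P(G)=\Ha(\partial G)$ by (R3).

For the second assertion, let $\delta>0$. Cover $\Sigma(G)$ by finitely many open balls that are admissible in \eqref{eq:density} and satisfy $\sum_jr_j^{d-1}\le\delta$. Then \eqref{eq:regular} and \eqref{eq:density} give $\limsup_nP(G_n)\le P(G)+2C_*\delta$. Lower semicontinuity of $P$ completes the proof.
\end{proof}

\subsection{The surface density}
By \eqref{eq:interp} and dominated convergence, $\varphi_\alpha$ from \eqref{eq:phi} is finite and continuous. For $P(E)<\infty$, Fubini's theorem gives
\begin{equation}\label{eq:Phi}
\Phi_\alpha(E)\coloneqq\int_{\partial^*E}\varphi_\alpha(\nu_E)\dd\Ha=\int_{\R^d}(IN_E-N_E)K .
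\end{equation}

\begin{proposition}\label{prp:phi}
Let $\nu\in\Sp$.
\begin{enumerate}
\item We have $\varphi_\alpha(\nu)\ge0$, with equality if and only if $\nu\in\{\pm e_1,\ldots,\pm e_d\}$.
\item If $\nu\cdot\xi=0$ for some $\xi\in\Z^d\setminus\{0\}$, then $\varphi_\alpha$ is not differentiable at $\nu$.
\item If $E\subset\Omega$ is a $\Lambda$-minimizer and $|E|>0$, then $\Phi_\alpha(E)>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $g_\nu\coloneqq I\ell_\nu-\ell_\nu$. Jensen's inequality gives $g_\nu\ge0$. In an open lattice cube, $g_\nu$ is positive if $\nu\cdot z$ changes sign there and vanishes otherwise. If $\nu$ has two nonzero entries, a sign change occurs in a cube with vertex $0$. If $\nu=\pm e_j$, it occurs in no cube. This proves the first claim.

The function $g_\nu$ vanishes outside of the slab $\{|\nu\cdot z|\le\sqrt d|\nu|\}$, and $|g_{\nu\pm t\xi}(z)-g_\nu(z)|\le Ct|z|$. Hence the region $|z|>R\ge1$ contributes at most $CR^{-\alpha}$ to the quotient below, uniformly for small $t>0$. We apply dominated convergence on $B_R$, let $R\to\infty$, and obtain
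\[
\lim_{t\searrow0}\frac{\varphi_\alpha(\nu+t\xi)+\varphi_\alpha(\nu-t\xi)-2\varphi_\alpha(\nu)}{t}
=2\sum_{k\ne0,\ k\cdot\nu=0}|k\cdot\xi|\int\theta(\cdot-k)K>0.
\]
This proves the second claim.

For the third claim, choose $e\in\Sp$ off the coordinate axes, and let $x$ maximize $x\cdot e$ on $\partial E$. By (R1) and (R4), the sets $(E-x)/r$ converge to $\{z\cdot e\le0\}$ for $r\searrow0$. By (R2), $\partial E$ is of class $C^1$ near $x$, and its normal at $x$ is $\pm e$. Thus $\varphi_\alpha(\nu_E)>0$ near $x$.
\end{proof}

\section{Standing assumptions and structure of solutions}\label{sec:standing}
The following hypotheses are in force in the rest of the article.
\begin{assumption}
The domain $\Omega$ is bounded and convex, $0\in W$, and there is $L>0$ with $|F(v)-F(w)|\le L\|v-w\|$ for all $v,w\in\calF$.
\end{assumption}
The condition on $F$ follows from \cite[Assumption 3.1]{AM} if $\nabla F(0)\in L^\infty(\Omega)$. The elliptic control problem in \cite[Section 6]{AM} satisfies all three conditions. By the direct method, the set $\calS$ of solutions to \eqref{eq:p} is not empty.

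For $E\subset\Omega$ and $\Lambda>0$, we define
\[
Q_\Lambda(E)\coloneqq\inf\{P_\alpha(G)+\Lambda|G\sd E|: G\subset\R^d\text{ bounded}\}\le P_\alpha(E),
\]
and we call the minimizers \emph{$\Lambda$-projections} of $E$. By \eqref{eq:convex} and the direct method, they exist, are contained in $\Omega$, and form a compact subset of $L^1$. They are $\Lambda$-minimizers by the triangle inequality. Passing from a nearly optimal set to a nearby almost minimizer is in the spirit of the selection principle of \cite{CL}.

The level sets of a control can be projected one at a time. This follows from the uncrossing argument for isolating cuts in graphs, cf.\ \cite{DJPSY}.
\begin{lemma}\label{lem:decouple}
Let $\Lambda_0\coloneqq(L+1)/(\eta(1-\alpha))$. For every $w\in\calF$ there is $v\in\calF$ such that
\begin{equation}\label{eq:decouple}
m\le J_\alpha(v)+\|v-w\|\le F(w)+\sum_{i=1}^Mc_iQ_{\Lambda_0}(E_i).
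\end{equation}
If $w\in\calS$, then $E_1,\ldots,E_M$ are $\Lambda_0$-minimizers and have finite perimeter.
\end{lemma}
\begin{proof}
Let $G_i$ be a $\Lambda_0$-projection of $E_i$ of least volume. For $i\neq j$, let $Z\coloneqq G_i\cap G_j$. Removing $Z$ from both sets changes $|G_i\sd E_i|+|G_j\sd E_j|$ by
\[
2|Z\cap E_i|+2|Z\cap E_j|-2|Z|\le0 .
\]
By \eqref{eq:posi}, it does not increase $P_\alpha(G_i)+P_\alpha(G_j)$ either. Thus $G_i\setminus Z$ and $G_j\setminus Z$ are again projections, which forces $|Z|=0$. Because $0\in W$, the function $v\coloneqq\sum_iw_i\chi_{G_i}$ is feasible. Now \eqref{eq:decouple} follows from
\[
F(v)+\|v-w\|\le F(w)+(L+1)\sum_i|w_i||G_i\sd E_i|=F(w)+\sum_ic_i\Lambda_0|G_i\sd E_i| .
\]
If $w\in\calS$, the right hand side of \eqref{eq:decouple} is at most $m\le J_\alpha(v)$. Hence $v=w$, and Proposition~\ref{prp:per} applies to $E_i=G_i$.
\end{proof}

\section{Compactness and $\Gamma$-convergence for $h\searrow0$}\label{sec:gamma}
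We first keep $\alpha$ fixed and prove the lower bound for a single set. We then deduce \eqref{eq:intro} and its consequence for the controls. Afterwards, we let $\alpha$ vary with $h$. Throughout, $h$ runs through an arbitrary null sequence.

\subsection{First-order expansion for fixed $\alpha$}
\begin{proposition}\label{prp:liminf}
Let $\Lambda,A>0$. Let $E_h\subset\Omega$ be grid sets with $E_h\to E$ in $L^1$ and
\[
\delta_h\coloneqq h^{\alpha-1}\big(P_\alpha(E_h)-Q_\Lambda(E_h)\big)\le A .
\]
Then $P(E)<\infty$ and $\liminf_{h}\delta_h\ge\Phi_\alpha(E)$.
\end{proposition}
\begin{proof}
Fix $\sigma\in(0,1)$.

\textbf{Part 1: Projection.} Let $G_h$ be a $(\Lambda+\sigma^{-2})$-projection of $E_h$. Then
\[
Q_\Lambda(E_h)+\sigma^{-2}|G_h\sd E_h|\le P_\alpha(G_h)+(\Lambda+\sigma^{-2})|G_h\sd E_h|\le P_\alpha(E_h),
\]
so that $|G_h\sd E_h|\le A\sigma^2h^{1-\alpha}$. In particular, $G_h\to E$. Proposition~\ref{prp:per} yields $P(G_h)\to P(E)<\infty$.

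\textbf{Part 2: Mollification.} Let $\zeta\in C_c^\infty(B_1)$ be a probability density. Put $r\coloneqq\sigma h^{1-\alpha}$ and $u_h\coloneqq r^{-d}\zeta(\cdot/r)*\chi_{E_h}$. We split $\chi_{E_h}$ into $\chi_{G_h}$ and $\chi_{E_h}-\chi_{G_h}$ and find
\begin{align}
\TV(u_h)&\le P(G_h)+r^{-1}\|\nabla\zeta\|\,|G_h\sd E_h|\le P(G_h)+CA\sigma,\label{eq:tvu}\\
\|u_h-\chi_{E_h}\|&\le rP(G_h)+2|G_h\sd E_h|\le\sigma h^{1-\alpha}(P(G_h)+2A).\label{eq:l1u}
\end{align}

\textbf{Part 3: Released energy.} We use the superlevel sets of $u_h$ as competitors. By \eqref{eq:coarea}, this gives $Q_\Lambda(E_h)\le P_\alpha(u_h)+\Lambda\|u_h-\chi_{E_h}\|$. Rescaling by $h$ and inserting \eqref{eq:l1u}, we obtain
\[
\delta_h\ge\int_{\R^d}\frac{D_{E_h}(hz)-D_{u_h}(hz)}{h}K(z)\dd z-\Lambda\sigma(P(G_h)+2A).
\]
The integrand is nonnegative by \eqref{eq:D}. We may therefore restrict the integral to a ball $B_R$. By \eqref{eq:grid}, \eqref{eq:lsc} at the lattice points, and Fatou's lemma,
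\[
\liminf_h\int_{B_R}\frac{D_{E_h}(hz)}hK(z)\dd z\ge\int_{B_R}(IN_E)K .
\]
Let $b_R\coloneqq2\omega_{d-1}R^{1-\alpha}/(1-\alpha)$. By \eqref{eq:N}, we have $\int_{B_R}N_uK=b_R\TV(u)$ for all $u$. Hence \eqref{eq:N} and \eqref{eq:tvu} give
\[
\limsup_h\int_{B_R}\frac{D_{u_h}(hz)}hK(z)\dd z\le\int_{B_R}N_EK+b_RCA\sigma .
\]
Altogether,
\[
\liminf_h\delta_h\ge\int_{B_R}(IN_E-N_E)K-\sigma\big(b_RCA+\Lambda P(E)+2\Lambda A\big).
\]
We let $\sigma\searrow0$ and then $R\to\infty$, and we conclude with \eqref{eq:Phi}.
\end{proof}

For $w\in\calS$, let $\Psi(w)\coloneqq\sum_{i=1}^Mc_i\Phi_\alpha(E_i)$. This is finite by Lemma~\ref{lem:decouple}.

\begin{theorem}[First-order $\Gamma$-limit]\label{thm:main}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item Let $w_h\in\calF_h$ satisfy $J_\alpha(w_h)\le m+Ch^{1-\alpha}$. Then $(w_h)_h$ is relatively compact in $L^1$ and its accumulation points lie in $\calS$. If $w_h\to w$, then
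\[
\liminf_hh^{\alpha-1}(J_\alpha(w_h)-m)\ge\Psi(w).
\]
\item For every $w\in\calS$, there are $w_h\in\calF_h$ with $w_h\to w$ in $L^1$ and $h^{\alpha-1}(J_\alpha(w_h)-m)\to\Psi(w)$.
\item The minimum $\Psi_*\coloneqq\min_\calS\Psi$ is attained, and
\[
m_h=m+\Psi_*h^{1-\alpha}+o(h^{1-\alpha}).
\]
Every accumulation point of minimizers over $\calF_h$ minimizes $\Psi$ on $\calS$. Finally, $\Psi_*>0$ if and only if $0\notin\calS$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part 1: Compactness and lower bound.} Since $F$ is bounded on $\calF$, the level sets $E_{i,h}$ of $w_h$ have bounded fractional perimeters. This gives compactness, and lower semicontinuity shows that accumulation points lie in $\calS$. By \eqref{eq:decouple},
\[
\sum_ic_i\big(P_\alpha(E_{i,h})-Q_{\Lambda_0}(E_{i,h})\big)\le J_\alpha(w_h)-m .
\]
All summands are nonnegative, so Proposition~\ref{prp:liminf} applies to each of them.

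\textbf{Part 2: Upper bound.} Let $E$ be one of the level sets $E_i$ of $w$. Lemma~\ref{lem:sampling} gives
\[
\int_YP_\alpha(E^{h,y})\dd y-P_\alpha(E^h)=h^{1-\alpha}\int_{\R^d}(If_h-f_h)K .
\]
The $f_h$ are uniformly Lipschitz and converge pointwise to $N_E$. By \eqref{eq:interp} and dominated convergence, the last integral tends to $\Phi_\alpha(E)$. With the first two claims of Lemma~\ref{lem:sampling}, we obtain
\[
\int_Y\big(J_\alpha(w^{h,y})+\|w^{h,y}-w\|\big)\dd y\le m+h^{1-\alpha}(\Psi(w)+o(1))+Ch .
\]
Let $w_h\coloneqq w^{h,y}$ for some $y$ at which the integrand does not exceed its mean. Since $J_\alpha(w_h)\ge m$, we have $w_h\to w$. The second claim now follows with Part 1.

\textbf{Part 3: Minimizers.} By Part 2, $\limsup_hh^{\alpha-1}(m_h-m)\le\inf_\calS\Psi$. Thus Part 1 applies to every subsequence of discrete minimizers. This proves the expansion and shows that their accumulation points minimize $\Psi$. Clearly $\Psi(0)=0$ if $0\in\calS$. Every other $w\in\calS$ has $\Psi(w)>0$ by Lemma~\ref{lem:decouple} and Proposition~\ref{prp:phi}.
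\end{proof}

\subsection{Error in the controls}
The term of order $h^{1-\alpha}$ also moves the minimizers. To see this, we add a control cost with a variable weight.

\begin{corollary}\label{cor:controls}
For $t\in[0,L]$, let $w^t$ and $w_h^t$ be arbitrary minimizers of $J_\alpha+t\|\cdot\|$ over $\calF$ and $\calF_h$, respectively. Then
\[
\int_0^L\|w^t-w_h^t\|\dd t\ge\int_0^L\big(\|w^t\|-\|w_h^t\|\big)\dd t=(\Psi_*+o(1))h^{1-\alpha},
\]
where the first integral is a lower integral if the choice is not measurable. In contrast, $\min_{v\in\calF_h}\|w^t-v\|\le Ch$ uniformly in $t$.
\end{corollary}
\begin{proof}
The optimal values $m(t)$ and $m_h(t)$ are concave and Lipschitz in $t$, with supergradients $\|w^t\|$ and $\|w^t_h\|$. For $t=L$, the zero control solves both problems, so that $m(L)=m_h(L)$. The second integral therefore equals $m_h-m$. The last claim follows from Lemma~\ref{lem:decouple} with $2L$ in place of $L$, Proposition~\ref{prp:per}, and Lemma~\ref{lem:sampling}.
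\end{proof}

\subsection{The simultaneous limit $\alpha\nearrow1$}
Without a grid, $(1-\alpha)P_\alpha$ $\Gamma$-converges to $2\omega_{d-1}P$ \cite{ADM}. The factor $2$ appears because $P_\alpha$ counts both orders of $x$ and $y$. Let $P_{\ell^1}(E)\coloneqq\sum_{j=1}^dN_E(e_j)$. For $\vartheta\in[0,1]$, let
\[
J^\vartheta(w)\coloneqq F(w)+2\omega_{d-1}\eta\sum_{i=1}^M|w_i|\big((1-\vartheta)P(E_i)+\vartheta P_{\ell^1}(E_i)\big),
\]
with the value $\infty$ if some $E_i$ has infinite perimeter. Functionals on $\calF_h$ are extended to $\calF$ by $\infty$.

\begin{theorem}\label{thm:joint}
Let $h\searrow0$ and $\alpha=\alpha(h)\to1$ with $h^{1-\alpha}\to\vartheta$. Then $J_\alpha|_{\calF_h}$ $\Gamma$-converges to $J^\vartheta$ with respect to the $L^1$-topology on $\calF$.
\end{theorem}
\begin{proof}
We use polar coordinates and the substitution $r=s^{1/(1-\alpha)}$ on $B_1$. Uniformly for bounded $\|u\|$, this gives
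\begin{equation}\label{eq:polar}
(1-\alpha)P_\alpha(u)=\int_0^1\int_{\Sp}\frac{D_u(re)}r\dd e\dd s+O(1-\alpha).
\end{equation}
For fixed $s\in(0,1)$, we have $r\to0$. The ratio $\tau\coloneqq r/h=(s/h^{1-\alpha})^{1/(1-\alpha)}$ tends to $0$ if $s<\vartheta$ and to $\infty$ if $s>\vartheta$. For $\tau\searrow0$ and $k\ne0$,
\begin{equation}\label{eq:weights}
\frac{\theta(\tau e-k)}\tau\to\begin{cases}(e\cdot k)_+&\text{if }k\in\{\pm e_1,\ldots,\pm e_d\},\\0&\text{else,}\end{cases}
\end{equation}
and only $k\in\{-1,0,1\}^d$ contribute for $\tau<1$.

\textbf{Part 1: Lower bound.} Let $E_h\to E$ be grid sets. For $s>\vartheta$, we use $\liminf D_{E_h}(re)/r\ge N_E(e)$ from \eqref{eq:lsc}. For $s<\vartheta$, we combine \eqref{eq:grid}, \eqref{eq:weights}, and \eqref{eq:lsc} and obtain the lower bound $\sum_j|e\cdot e_j|N_E(e_j)$ instead. The integrals of these two bounds over $\Sp$ are $2\omega_{d-1}P(E)$ and $2\omega_{d-1}P_{\ell^1}(E)$. Fatou's lemma in \eqref{eq:polar} and the continuity of $F$ give the claim.

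\textbf{Part 2: Upper bound.} Let $J^\vartheta(w)<\infty$ and let $E$ be one of the sets $E_i$. By Lemma~\ref{lem:sampling}, the mean of $D_{E^{h,y}}(re)/r$ over $y$ is $\tau^{-1}If_h(\tau e)$. By \eqref{eq:interp}, this is at most $(1+2d)P(E)$ and differs from $D_{E^h}(re)/r$ by at most $2dP(E)/\tau$. Hence it tends to $N_E(e)$ for $s>\vartheta$. For $s<\vartheta$, it tends to $\sum_j|e\cdot e_j|N_E(e_j)$ by \eqref{eq:weights}. Dominated convergence and Lemma~\ref{lem:sampling} yield
\[
\int_Y\big(J_\alpha(w^{h,y})+h^{-1/2}\|w^{h,y}-w\|\big)\dd y\to J^\vartheta(w).
\]
Since $J_\alpha\ge\inf_\calF F$, a choice of $y$ at which the integrand does not exceed its mean gives a recovery sequence.
\end{proof}

\begin{remark}
The isotropic limit thus requires $(1-\alpha)|\log h|\to\infty$. On the grid $h=1/48$ of \cite[Section 6]{AM}, the weight $h^{1-\alpha}$ is about $0.14$ for $\alpha=0.5$ and about $0.68$ for $\alpha=0.9$. Reducing it to $0.1$ for $\alpha=0.9$ takes $h=10^{-10}$. The experiment in \cite{AM} also truncates long-range interactions, which we do not model.
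\end{remark}

\section{A corrected kernel}\label{sec:corrected}
The error in Theorem~\ref{thm:main} is produced by interactions over distances of order $h$. We now move these interactions to a larger distance $\eps$ and preserve their first moment.

Let $\kappa(z)\coloneqq|z|^{2-d}e^{-|z|^2}$, $\kappa_t\coloneqq t^{-d}\kappa(\cdot/t)$, $a\coloneqq2/\Gamma(1+\alpha/2)$, and $q\coloneqq2^{\alpha-1}$. The substitution $t=|z|/s$ shows that $K=a\int_0^\infty\kappa_tt^{-1-\alpha}\dd t$. We define
\begin{equation}\label{eq:kernel}
\widetilde K_\eps\coloneqq\frac a{1-q}\int_{\eps/2}^\eps\kappa_t\frac{\dd t}{t^{1+\alpha}}+a\int_\eps^\infty\kappa_t\frac{\dd t}{t^{1+\alpha}},
\qquad\widetilde P_\eps(E)\coloneqq\int_{\R^d}D_E\widetilde K_\eps .
\end{equation}
The ratio $\widetilde K_\eps(z)/K(z)$ tends to $1$ at a Gaussian rate for $|z|/\eps\to\infty$. On grid sets, $\widetilde P_\eps$ is a sum of nonnegative, translation-invariant pair interactions. The trust-region subproblems of \cite{AM} therefore keep their form, and only the tabulated weights change.

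We work with the energies
\[
V_t(u)\coloneqq\frac1t\int_{\R^d}D_u\kappa_t=\int_{\Sp}\int_0^\infty re^{-r^2}\frac{D_u(tr\xi)}t\dd r\dd\xi,
\]
for which $P_\alpha(u)=a\int_0^\infty V_t(u)t^{-\alpha}\dd t$. Concavity and comparison across scales for energies of this type are tools from threshold dynamics \cite{EO}.

\begin{lemma}\label{lem:upper}
Let $E\subset\Omega$ satisfy $P(E)<\infty$. Then, with $C=C(\Omega)$,
\[
\int_Y\widetilde P_\eps(E^{h,y})\dd y\le P_\alpha(E)+\frac C{1-\alpha}h^2\eps^{-1-\alpha}P(E).
\]
\end{lemma}
\begin{proof}
Subadditivity of $D_u$ gives $V_{2t}\le V_t$. Hence
\[
\int_0^\eps V_tt^{-\alpha}\dd t=\sum_{j\ge0}q^j\int_{\eps/2}^\eps V_{2^{-j}t}\,t^{-\alpha}\dd t\ge\frac1{1-q}\int_{\eps/2}^\eps V_tt^{-\alpha}\dd t,
\]
that is, $\widetilde P_\eps\le P_\alpha$. In particular, $\widetilde P_\eps(E^h)\le P_\alpha(E)$.

Since $\kappa\in W^{1,1}(\R^d)$ and $1-q\ge(1-\alpha)/2$, we have $\widetilde K_\eps\in W^{1,1}(\R^d)$ and $\|\nabla\widetilde K_\eps\|\le C(1-\alpha)^{-1}\eps^{-1-\alpha}$. For $d=2$, $\kappa$ is a Gaussian. For $d\ge3$, it is a positive multiple of $\int_0^\infty s^{d/2-2}e^{-(1+s)|z|^2}\dd s$. In both cases, $\widetilde K_\eps$ has a nonnegative Fourier transform.

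We expand the identity $\widetilde P_\eps(G)=2\|\widetilde K_\eps\||G|-2\int_G\widetilde K_\eps*\chi_G$ around $E^h$ and drop the nonpositive quadratic term. This gives
\[
\widetilde P_\eps(E^{h,y})\le\widetilde P_\eps(E^h)+\int(\chi_{E^{h,y}}-\chi_{E^h})\psi,
\qquad\psi\coloneqq2\|\widetilde K_\eps\|-4\widetilde K_\eps*\chi_{E^h}.
\]
The function $\int_Y(\chi_{E^{h,y}}-\chi_{E^h})\dd y$ has mean zero on each cell, and its norm is at most $ChP(E)$ by Lemma~\ref{lem:sampling}. The oscillation of $\psi$ on a cell is at most $4\sqrt d\,h\|\nabla\widetilde K_\eps\|$. Integration over $y$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\rho_t(x)\coloneqq(2/(\sqrt\pi t))^de^{-4|x|^2/t^2}$. Every $E\subset\Omega$ satisfies
\begin{equation}\label{eq:sandwich}
P_\alpha(\rho_\eps*\chi_E)\le\widetilde P_\eps(E).
\end{equation}
Moreover, for every $\Lambda>0$ there are $C,\eps_1>0$, independent of $E$, such that $Q_\Lambda(E)\le\widetilde P_\eps(E)+C\eps$ for all $\eps\le\eps_1$.
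\end{lemma}
\begin{proof}
\textbf{Part 1: Proof of \eqref{eq:sandwich}.} Fix $\xi\in\Sp$. The function $\rho_t$ is the product of a probability density on $\xi^\perp$ and the even function $g(s)\coloneqq\frac2{\sqrt\pi t}e^{-4s^2/t^2}$ of $s=x\cdot\xi$. Pairing $s$ with $-s$ in the convolution with $g'$, we obtain
\[
N_{\rho_t*\chi_E}(\xi)\le\int_0^\infty|g'(s)|D_E(2s\xi)\dd s=\frac4{\sqrt\pi}\int_0^\infty re^{-r^2}\frac{D_E(tr\xi)}t\dd r .
\]
On the other hand, \eqref{eq:N} gives
\begin{equation}\label{eq:VTV}
V_s(v)\le\frac{\sqrt\pi}4\int_{\Sp}N_v(\xi)\dd\xi\quad\text{for all }s>0\text{ and }v\in L^1(\R^d).
\end{equation}
The constants cancel, so that $V_s(\rho_t*\chi_E)\le V_t(E)$ for all $s,t>0$. Let $u\coloneqq\rho_\eps*\chi_E$. For $t<\eps$, we have $\rho_\eps=\rho_{\sqrt{\eps^2-t^2}}*\rho_t$. Thus \eqref{eq:D} gives $\sup_sV_s(u)\le V_t(E)$ for these $t$. Because $\int_0^\eps t^{-\alpha}\dd t=\frac1{1-q}\int_{\eps/2}^\eps t^{-\alpha}\dd t$, it follows that
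\begin{equation}\label{eq:gain}
\widetilde P_\eps(E)-P_\alpha(u)\ge a\int_\eps^\infty(V_t(E)-V_t(u))t^{-\alpha}\dd t .
\end{equation}
The integrand is nonnegative by \eqref{eq:D}, which proves \eqref{eq:sandwich}.

\textbf{Part 2: Cost of the mollification.} By \eqref{eq:gain}, there is $t\in[\eps,2\eps]$ with
\[
\eps(V_t(E)-V_t(u))\le a^{-1}(2\eps)^\alpha\big(\widetilde P_\eps(E)-P_\alpha(u)\big).
\]
We fix this $t$. Since $r^{d-2}e^{-3r^2}$ is bounded, $\rho_\eps\le C\kappa_t$ holds pointwise. By \eqref{eq:D}, we have $\Lambda\|u-\chi_E\|\le b\eps V_t(E)$ with $b=b(d,\Lambda)$. If $b(2\eps)^\alpha\le a$, we conclude that
\begin{equation}\label{eq:absorb}
P_\alpha(u)+\Lambda\|u-\chi_E\|-b\eps V_t(u)\le\widetilde P_\eps(E).
\end{equation}
We also note that \eqref{eq:D} and $t\ge\eps$ imply
\begin{equation}\label{eq:Vlip}
\eps|V_t(v)-V_t(v')|\le2\|\kappa\|\,\|v-v'\|\quad\text{for }v,v'\in L^1(\R^d).
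\end{equation}

\textbf{Part 3: Projection.} We replace $u$ by $u\chi_\Omega$ in \eqref{eq:absorb}. The first two terms do not increase by \eqref{eq:coarea} and \eqref{eq:convex}. The third changes by at most $C\eps$ because of \eqref{eq:Vlip} and
\[
\|u-u\chi_\Omega\|\le\|\rho_\eps*\chi_\Omega-\chi_\Omega\|\le C\eps P(\Omega).
\]
All three terms decompose into superlevel sets by \eqref{eq:coarea}. Hence some superlevel set $U\subset\Omega$ of $u\chi_\Omega$ satisfies
\[
P_\alpha(U)+\Lambda|U\sd E|\le\widetilde P_\eps(E)+b\eps V_t(U)+C\eps .
\]
Let $G$ be a $(\Lambda+2b\|\kappa\|)$-projection of $U$. Then
\[
P_\alpha(G)+(\Lambda+2b\|\kappa\|)|G\sd U|\le P_\alpha(U).
\]
Proposition~\ref{prp:per} and \eqref{eq:VTV} give $V_t(G)\le C$. By \eqref{eq:Vlip},
\[
b\eps V_t(U)\le C\eps+2b\|\kappa\||G\sd U| .
\]
We add the last three inequalities and use the triangle inequality. The result is $P_\alpha(G)+\Lambda|G\sd E|\le\widetilde P_\eps(E)+C\eps$.
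\end{proof}

\begin{theorem}\label{thm:corrected}
Let $\eps\coloneqq h^{2/(2+\alpha)}$. For $w\in\calF_h$, let $\widetilde J_h(w)\coloneqq F(w)+\sum_ic_i\widetilde P_\eps(E_i)$, and let $\widetilde m_h\coloneqq\min_{\calF_h}\widetilde J_h$.
\begin{enumerate}
\item For fixed $\alpha\in(0,1)$ and all small $h$,
\[
|\widetilde m_h-m|\le Ch^{2/(2+\alpha)}.
\]
For every minimizer $\widetilde w_h$ of $\widetilde J_h$, there is $v\in\calF$ with
\[
J_\alpha(v)-m+\|v-\widetilde w_h\|\le Ch^{2/(2+\alpha)}.
\]
\item If $h\searrow0$ and $\alpha=\alpha(h)\to1$ at any rate, then $\widetilde J_h$ $\Gamma$-converges to the isotropic functional $J^0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Our choice of $\eps$ gives $h^2\eps^{-1-\alpha}=\eps\ge h$. We sample some $w\in\calS$. Its level sets have finite perimeter, so Lemmas~\ref{lem:sampling} and~\ref{lem:upper} yield
\[
\widetilde m_h\le\int_Y\widetilde J_h(w^{h,y})\dd y\le m+C\eps .
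\]
Conversely, Lemmas~\ref{lem:decouple} and~\ref{lem:lower}, applied to $\widetilde w_h$, provide $v\in\calF$ with
\[
m\le J_\alpha(v)+\|v-\widetilde w_h\|\le\widetilde m_h+C\eps .
\]
This proves the first claim.

For the second claim, let $E_h\to E$. Then $\rho_\eps*\chi_{E_h}\to\chi_E$ in $L^1$. By \eqref{eq:sandwich}, \eqref{eq:polar}, \eqref{eq:lsc}, and Fatou's lemma,
\[
\liminf_h(1-\alpha)\widetilde P_\eps(E_h)\ge2\omega_{d-1}P(E),
\]
which gives the lower bound. If $J^0(w)<\infty$, then $(1-\alpha)P_\alpha(E_i)\to2\omega_{d-1}P(E_i)$ by \eqref{eq:polar} and dominated convergence. The constant $C$ in Lemma~\ref{lem:upper} does not depend on $\alpha$. Hence $\limsup_h\int_Y\widetilde J_h(w^{h,y})\dd y\le J^0(w)$, and we select $y$ as in the proof of Theorem~\ref{thm:joint}.
\end{proof}

\section*{Conclusion}
On a square grid, the exactly integrated fractional perimeter retains an anisotropic local perimeter with weight $h^{1-\alpha}$. This term determines the error in the optimal value and the limits of discrete minimizers. Better quadrature cannot remove it, whereas the kernel \eqref{eq:kernel} does.

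Our analysis concerns global minimizers. It uses the convexity of $\Omega$ and the condition $0\in W$ to treat the level sets separately. We do not know whether the exponent $2/(2+\alpha)$ is optimal, and we have not tested the corrected kernel numerically.

\end{document}
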